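\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\newtheorem{ass}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\pto}{\stackrel{p}{\longrightarrow}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}

\begin{document}

\title{A Short Proof of Asymptotic Normality for Differential Density Analysis Using Specially Designed Exponential Families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Single-cell studies with many donors allow whole expression distributions to be compared between groups. Ye, Qian and Li (2025) make this comparison by exponentially tilting a pooled kernel density estimate. Their main theorem states that the difference of the two fitted tilts is asymptotically normal. We give a short proof that uses no density estimation theory. When the intercept is kept, the score is exactly a weighted sum of independent terms, one per donor. One Taylor expansion and the Lindeberg theorem then give the result, for binned or continuous data and under the null or the alternative. The printed statement needs correction: its covariance formula has errors, and it lacks integrability and negligibility conditions. We prove the corrected theorem and its studentized version, and show by counterexamples that none of the corrections can be omitted. Under the null the estimator attains the parametric rate, with no undersmoothing.
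\end{abstract}

\section{Introduction}

Population-scale single-cell RNA sequencing records the expression of a gene in many cells from each of many individuals. Two groups of individuals may differ in the spread or shape of expression even when their means agree. To detect such differences, \citet{ye}, hereafter YQL, use the specially designed exponential families (SEF) of \citet{efron}. A kernel density estimate (KDE) from all cells serves as a common carrier. It is tilted to match the moments of each group, and the two vectors of tilting coefficients are compared by a Wald test.

For one sample, \citet{efron} computed the fit by Poisson regression and gave a delta-method covariance, and \citet{hjort} studied the performance of the resulting density estimator. The two-group theory with random individual densities is due to YQL. Their main result is asymptotic normality (their Theorem 3, and Corollary 2 for the coefficients other than the intercept). It is accompanied by consistency (Theorem 2) and covariance estimation (Theorem 4). The argument outlined in their text passes through convergence of the KDE, uniform convergence of a log-normalized likelihood, and a balance of the bias and variance of the KDE. We have not seen their supplement, so our comparison is with that outline. We know of no other proof.

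In this work, we show that these steps can be bypassed. The carrier enters the score equation only through integrals, and an integral against a KDE is an average over cells. If the intercept is kept and no logarithm is taken, the score and its derivatives are therefore exact sums of independent terms, with variances that do not grow as the bandwidth shrinks. Consistency and normality follow in less than a page (Sections~\ref{s:exp} and~\ref{s:clt}). Two further short arguments treat the covariance estimator and identify our covariance with the logarithmic formula of YQL.

The theorem cannot be proved exactly as printed, because that statement is false. We make the following corrections, which Section~\ref{s:ex} justifies.
\begin{enumerate}
\item The cross terms of the covariance take a minus sign. When the intercept is included, the score must be the unnormalized one that YQL use in their Theorem 1.
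\item The score needs more than two moments. This is automatic on a bounded sample space, and hence for the binned estimator that YQL compute.
\item The individual weights and the bias must be small relative to the standard error.
\item The covariance estimator of YQL has an extra term, which must be negligible or removed.
\end{enumerate}

The tools are classical. Moving a kernel onto the integrand is standard in semiparametric theory \citep[Section 8]{newey}. The use of convexity to avoid a separate consistency proof follows \citet{hp}. The sandwich estimator is that of \citet{liang}, and our condition on the weights is close to conditions (11)--(12) of \citet{hansen}. Our contribution is the reduction of the SEF theorem to these tools, together with the corrected statement. No result of these papers or of YQL is used in the proofs.

\section{Specially Designed Exponential Families for Multiple Samples}

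\subsection{Sampling Model and Pooled Carrier}

The individuals $1,\ldots,n$ form two groups $T_1$ and $T_2$. Individual $i$ contributes cells $y_{i1},\ldots,y_{im_i}$ with values in $\Y\subseteq\mathbb R$. The cell counts are nonrandom and may depend on $n$. Put
$$
N=\sum_i m_i,\qquad w_i=\frac{m_i}{N},\qquad r_{g,n}=\sum_{i\in T_g}w_i,\qquad \epsilon_n^2=\sum_i w_i^2 .
$$
We write $\|w\|_q$ for the $\ell^q$ norm of the weights, and $|\cdot|$ for the Euclidean or Frobenius norm.

\begin{ass}\label{a:sample}
The individuals are independent, and each cell in group $g$ has marginal density $f^{(g)}$. Moreover, $r_{g,n}\to r_g\in(0,1)$ and $\epsilon_n\to0$.
\end{ass}

This includes the model of YQL, in which the cells of an individual are drawn from a random density with mean $f^{(g)}$. We allow any dependence within an individual.

Let $t(y)=(1,y,\ldots,y^p)^\top$. The carrier and the group moments are
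$$
\wh\mu_0(dz)=\frac1N\sum_{i,j}\kappa_n(y_{ij},dz),\qquad
\bar T_g=\frac1{Nr_{g,n}}\sum_{i\in T_g}\sum_j t_n(y_{ij}).
$$
This notation covers both versions of the estimator. In the \emph{continuous} version, $t_n=t$ and $\kappa_n(y,dz)=h^{-1}M((z-y)/h)\,dz$ on $\Y$, for a kernel $M$ and bandwidth $h$. In the \emph{binned} version, let $y$ lie in the bin $\Y_k$ with representative $y_{(k)}$. Then $t_n(y)=t(y_{(k)})$, and $\kappa_n(y,\cdot)$ puts the smoothing weight $|\Y_l|M_h(y_{(l)}\mid y_{(k)})$ at each $y_{(l)}$. We take $\kappa_n(y,\cdot)$ to be nonnegative, with total mass between two positive constants, as for a symmetric kernel on an interval or a normalized discrete kernel.

\subsection{Score Equations for Group Comparison}

Let $f=r_1f^{(1)}+r_2f^{(2)}$ and $\xi_g=\int tf^{(g)}$, and define
\begin{equation}\label{e:c}
c_y(\beta)=\int e^{\beta^\top t(z)}\kappa_n(y,dz),\qquad
\wh c(\beta)=\int e^{\beta^\top t}\,d\wh\mu_0=\frac1N\sum_{i,j}c_{y_{ij}}(\beta),\qquad
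c(\beta)=\int e^{\beta^\top t}f .
\end{equation}
The SEF estimate $\wh\beta_g\in\mathbb R^{p+1}$ and its target $\beta_g$ solve
\begin{equation}\label{e:score}
\nabla\wh c(\wh\beta_g)=\bar T_g,\qquad \nabla c(\beta_g)=\xi_g .
\end{equation}
The matrix $G_g=\nabla^2c(\beta_g)=\int tt^\top e^{\beta_g^\top t}f$ is positive definite, because a nonzero polynomial has finitely many roots. We measure the bias due to smoothing, binning and the group proportions by
$$
b_n=\max_g\big\{|\E\bar T_g-\xi_g|+|\E\nabla^2\wh c(\beta_g)-G_g|\big\},
\qquad\text{and put}\quad a_n=\epsilon_n+b_n .
$$

\begin{ass}\label{a:carrier}
(i) Each $\beta_g$ exists and is interior to $\{c<\infty\}$. (ii) $b_n\to0$. (iii) For some $\rho>0$ and $q\in(2,\infty]$, the function
$$
F(y)=|t_n(y)|+\int\Big\{|t(z)|+\sum_g e^{\beta_g^\top t(z)+\rho|t(z)|}\Big\}\kappa_n(y,dz)
$$
is bounded in $L^q(f)$ as $n\to\infty$.
\end{ass}

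Part (i) is implicit in YQL, who differentiate $c$ at $\beta_g$. Part (ii) replaces their uniform convergence assumption and follows from it, given (iii). Indeed, by \eqref{e:avg} below, their assumption gives $\E\wh c\to c$ near $\beta_g$, and the bounded third derivatives force the Hessians to converge.

Part (iii) is the added moment condition. It holds with $q=\infty$ whenever $\Y$ is bounded. For unbounded $\Y$, a compactly supported kernel and $h\to0$, it suffices that $c$ be finite near $0$, $2\beta_1$ and $2\beta_2$, since $|t(z)-t(y)|=O(h)|t(y)|$ on the support of $\kappa_n(y,\cdot)$. Under the null these three points coincide, and this is just part (i).

\section{Statistical Inference}

\subsection{Covariance of the SEF Estimates}

Let $L$ be either $I_{p+1}$ or the matrix $L_0=(0,I_p)$ that deletes the intercept, and let $k$ be its number of rows. The contrasts of interest are $\wh\Delta=L(\wh\beta_1-\wh\beta_2)$ and $\Delta=L(\beta_1-\beta_2)$. Define
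\begin{equation}\label{e:U}
S_g=\bar T_g-\nabla\wh c(\beta_g),\qquad
U_n=L(G_1^{-1}S_1-G_2^{-1}S_2),\qquad \Sigma_n=\Cov(U_n).
\end{equation}
By \eqref{e:c}, we have the exact representation $U_n=\sum_iw_i\zeta_i$, where
\begin{equation}\label{e:phi}
\zeta_i=\frac1{m_i}\sum_j\phi_{ij},\qquad
\phi_{ij}=\sum_{g=1}^2(-1)^{g-1}LG_g^{-1}
\Big\{\frac{\mathbf 1\{i\in T_g\}}{r_{g,n}}\,t_n(y_{ij})-\nabla c_{y_{ij}}(\beta_g)\Big\}.
\end{equation}
The $\zeta_i$ are independent, and $\E\zeta_i$ is constant within each group.

YQL write the covariance in logarithmic form. With $H_g=L_0\nabla^2\log c(\beta_g)L_0^\top$ and $\wt S_g=L_0\{\bar T_g-\nabla\log\wh c(\beta_g)\}$, their formula, after the sign correction, is
\begin{equation}\label{e:log}
\begin{aligned}
\wt\Sigma_n={}&H_1^{-1}\Cov(\wt S_1)H_1^{-1}+H_2^{-1}\Cov(\wt S_2)H_2^{-1}\\
&-H_1^{-1}\Cov(\wt S_1,\wt S_2)H_2^{-1}-H_2^{-1}\Cov(\wt S_2,\wt S_1)H_1^{-1}.
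\end{aligned}
\end{equation}

For estimation, define $\wh\phi_{ij}$ and $\wh\zeta_i$ by substituting $\wh\beta_g$ and $\wh G_g=\nabla^2\wh c(\wh\beta_g)$ in \eqref{e:phi}. Let $\bar\zeta_g=r_{g,n}^{-1}\sum_{i\in T_g}w_i\wh\zeta_i$, and write $v^{\otimes2}=vv^\top$. The estimator in Corollary 1 of YQL is $\wh\Sigma_n=V_n+W_n$, where
$$
V_n=\sum_g\sum_{i\in T_g}w_i^2(\wh\zeta_i-\bar\zeta_g)^{\otimes2},\qquad
W_n=\frac1{N^2}\sum_i\Big\{\sum_j\wh\phi_{ij}^{\otimes2}-(2m_i-1)\wh\zeta_i^{\otimes2}\Big\}.
$$
To see this, note that in their matrix $L(G_{t_1}^{-1}Z_{t_1,i}^\top-G_{t_2}^{-1}Z_{t_2,i}^\top)$, the column for the bin containing $y_{ij}$ is $\wh\phi_{ij}/N$. The two sums in their estimated covariance of the bin counts then give $W_n$ and $V_n$, respectively.

\subsection{Asymptotic Properties}

By \emph{the null} we mean that $\xi_1=\xi_2$ and $\E\bar T_1=\E\bar T_2$. The two equalities are the same in the continuous version, and both hold if $f^{(1)}=f^{(2)}$. Set
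$$
d_n=\epsilon_nb_n\ \text{ under the null},\qquad d_n=b_n\ \text{ otherwise}.
$$

\begin{theorem}[Consistency and linear expansion]\label{t:exp}
Under Assumptions~\ref{a:sample} and~\ref{a:carrier}, each $\wh\beta_g$ exists and is unique with probability tending to one, and
\begin{gather}
\wh\beta_g-\beta_g=G_g^{-1}S_g+O_p(a_n^2)=O_p(a_n),\label{e:exp1}\\
\wh\Delta-\Delta=U_n-\E U_n+O_p(\epsilon_n^2+d_n).\label{e:exp2}
\end{gather}
\end{theorem}

For normality we need the negligibility condition. Let $\sigma_n^2$ be the smallest eigenvalue of $\Sigma_n$.

\begin{ass}\label{a:neg}
$\sigma_n>0$ and $\|w\|_q+d_n=o(\sigma_n)$.
\end{ass}

\begin{theorem}[Asymptotic normality]\label{t:clt}
Let Assumptions~\ref{a:sample}--\ref{a:neg} hold.
\begin{enumerate}
\item[(a)] For either choice of $L$, we have $\Sigma_n^{-1/2}(\wh\Delta-\Delta)\dto\mathcal N(0,I_k)$.
\item[(b)] For $L=L_0$, we have $\Sigma_n^{-1/2}\wt\Sigma_n\Sigma_n^{-1/2}\to I_p$ and $\wt\Sigma_n^{-1/2}(\wh\Delta-\Delta)\dto\mathcal N(0,I_p)$.
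\end{enumerate}
\end{theorem}

Since $\Sigma_n\to0$, a covariance estimator is useful only if its relative error vanishes. The next result has this form.

\begin{theorem}[Covariance estimation]\label{t:cov}
Under Assumptions~\ref{a:sample}--\ref{a:neg},
$$
\Sigma_n^{-1/2}V_n\Sigma_n^{-1/2}\pto I_k,\qquad V_n^{-1/2}(\wh\Delta-\Delta)\dto\mathcal N(0,I_k).
$$
If also $N\sigma_n^2\to\infty$, both statements hold with $V_n$ replaced by $\wh\Sigma_n$, or by its centered version in Corollary 2 of YQL.
\end{theorem}

\begin{rem}[The SEF test]
Take $L=L_0$, the continuous version, and the null in the random-density model. Suppose that in each group the first $p$ moments of the random density have a nonsingular covariance matrix. The law of total variance gives $\sigma_n\asymp\epsilon_n$. Since $\|w\|_\infty\le\|w\|_q\le\|w\|_\infty^{1-2/q}\epsilon_n^{2/q}$, Assumption~\ref{a:neg} is then equivalent to
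$$
\max_i m_i^2\Big/\sum_i m_i^2\longrightarrow0,
$$
the usual condition for a weighted central limit theorem. The Wald statistic based on $V_n$ thus has a $\chi^2_p$ limit however slowly $h\to0$. The same holds for $\wh\Sigma_n$ if $N/n\to\infty$. For equal cell counts, $\wh\Delta=O_p(n^{-1/2})$, which improves the rate $n^{-2/5+\delta}$ reported by YQL.
\end{rem}

\begin{rem}[Other regimes]
Assumption~\ref{a:neg} allows different coordinates to converge at different rates. If the individual densities are not random, each cell may be relabeled as an individual before Theorem~\ref{t:clt} is applied; this changes neither $\wh\Delta$ nor $\Sigma_n$.
\end{rem}

Under the alternative, the bias condition can be removed by changing the centering.

\begin{corollary}[Inference without undersmoothing]\label{c:band}
Under Assumptions~\ref{a:sample} and~\ref{a:carrier}, for large $n$ the equation $\E\nabla\wh c(\beta)=\E\bar T_g$ has a unique root $\beta_{g,n}=\beta_g+O(b_n)$. If $\Delta$ and $\Sigma_n$ are defined from $\beta_{g,n}$ and $G_{g,n}=\E\nabla^2\wh c(\beta_{g,n})$, then Theorems~\ref{t:clt}(a) and~\ref{t:cov} hold with $d_n=0$.
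\end{corollary}

\section{Counterexamples to the Uncorrected Statement}\label{s:ex}

This section is not used in the proofs. It shows that no correction can be deleted; we do not claim that our conditions are necessary in every model.

First consider the intercept. The first coordinate of $\bar T_g-\nabla\log\wh c(\beta_g)$ is identically zero, and $\nabla^2\log c$ is singular. The logarithmic formula therefore applies only to the other $p$ coefficients, which we call slopes. For $L=I_{p+1}$ we use \eqref{e:U}. Under the null, the printed $(p+1)\times(p+1)$ covariance and $\Sigma_n$ are both singular, so neither can give a limit $\mathcal N(0,I_{p+1})$.

In the examples, unless stated otherwise, we use the continuous version on $\Y=\mathbb R$, with $L=L_0$, $p=1$, two groups of $n/2$ individuals, $m_i=1$, the uniform kernel on $[-1,1]$, and $h=1/n$. Each example satisfies Assumptions 1--3 of YQL, with a compact neighborhood of the true slopes as parameter set. Indeed, $\wh c\to c$ there by the law of large numbers, uniformly by convexity, and $\log c$ is strictly convex in the slopes.

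\begin{example}[Sign of the cross terms]\label{x:sign}
Let all cells be independent and uniform on $[-1,1]$. The mean of the carrier is the pooled sample mean, so $\wt S_1=-\wt S_2$. With the printed plus signs, \eqref{e:log} is exactly zero.
\end{example}

\begin{example}[Too few moments]
Let $f^{(1)}$ be standard exponential and $f^{(2)}$ uniform on $[0,1]$. The integrals of $(y-1)e^{3y/4}$ against them have opposite signs, so we can choose $r_1$ to make the slope of $\beta_1$ equal to $3/4$. The slope of $\beta_2$ is negative. Take $|T_1|=\lfloor r_1n\rfloor$. Here $F$ is bounded by a fixed integrable function. Thus \eqref{e:avg} holds with $o_p(1)$ on the right, and the proof of Theorem~\ref{t:exp} gives $\wh\beta_g-\beta_g=\{G_g^{-1}+o_p(1)\}S_g$.

Under $f^{(1)}$, the variable $ye^{3y/4}$ has a regularly varying tail of index $4/3$, with upper $1/n$ quantile $n^{3/4}\log n$. By the stable limit theorem \citep[Chapter XVII]{feller}, its centered sample mean divided by $n^{-1/4}\log n$ has a nondegenerate $4/3$-stable limit. All other terms in $S_1$ and $S_2$ are $O_p(n^{-1/4})$. Hence $\wh\Delta-\Delta$, on the same scale, has a stable limit that is not normal.
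\end{example}

\begin{example}[A dominant individual]\label{x:dom}
Give individual $i$ the density $(1+u_iy)/2$ on $[-1,1]$, where the $u_i$ are independent fair signs. Let $m_1=\lfloor n^{3/4}\rfloor$, with $1\in T_1$. Then $\epsilon_n\sim n^{-1/4}\to0$, but \eqref{e:exp2} gives $\wh\Delta/(2\epsilon_n)=u_1+o_p(1)$. The limit is a two-point law.
\end{example}

\begin{example}[A degenerate direction]
Use the densities of Example~\ref{x:dom}, with $p=2$ and all $m_i=n^2$. Let $v_g$ be the mean of the $u_i$ in group $g$, and let $v=(v_1+v_2)/2$. Given the signs, the cells are independent. Up to $O_p(n^{-3/2})$, the score is therefore that for the carrier $(1+vy)/2$ and the target density $(1+v_gy)/2$. Uniformly on $[-1,1]$,
$$
\log\frac{1+v_gy}{1+vy}=(v_g-v)y-\tfrac12(v_g^2-v^2)y^2+O_p(n^{-3/2}).
$$
These coefficients solve the score equation up to $O_p(n^{-3/2})$, so by \eqref{e:hess} they equal $\wh\beta_g$ to that order. The second coordinate of $\wh\Delta$ is thus $(v_2^2-v_1^2)/2+O_p(n^{-3/2})$, which has exact order $n^{-1}$. However, $H_g$ is diagonal and every individual density has second moment $1/3$, so \eqref{e:log} assigns this coordinate a variance $O(n^{-3})$. The standardized statistic is not tight. Hence $\sigma_n$ cannot be replaced by $\epsilon_n$ in Assumption~\ref{a:neg}.
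\end{example}

\begin{example}[Smoothing bias]
Let the group distributions be $\mathcal N(1,1)$ and $\mathcal N(-1,1)$. Use the Gaussian kernel with $h=n^{-0.22}$, which is the bandwidth of YQL with $\delta=0.01$. The slopes are $\pm\gamma$, where $\gamma+\tanh\gamma=1$, and $H_1=H_2$. We have $\E\wh c(\beta)=\exp\{h^2(L_0\beta)^2/2\}c(\beta)$, so $b_n=O(h^2)$. Since $n^{-1/2}=o(h^2)$, equations \eqref{e:exp1} and \eqref{e:J} give $(\wh\Delta-\Delta)/h^2\pto-2\gamma/H_1\ne0$. No scaling yields a standard normal limit.
\end{example}

\begin{example}[Few cells per individual]
Take Example~\ref{x:sign} with $m_i=2$. Then $\phi_{ij}=\pm6y_{ij}$ and $N\Sigma_n=12$. We have $NV_n\pto12$ and $NW_n\pto3$, so $\wh\Sigma_n/\Sigma_n\pto5/4$.
\end{example}

\section{Conclusion}

With its intercept retained, the two-group SEF estimator minimizes a convex sum of independent contributions. This fact accounts for its consistency, its normal limit and its sandwich covariance. Smoothing contributes a bias, which cancels to first order under the null because the groups share a carrier. For testing, the analysis supports using the $p$ slopes with the covariance estimator $V_n$, which does not require many cells per individual.

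\section*{SUPPLEMENTARY MATERIALS}
\renewcommand{\thesection}{S}
\setcounter{subsection}{0}
\setcounter{equation}{0}

Below, $C$ denotes a constant that does not depend on $n$.

\subsection{Proof of Theorem~\ref{t:exp}}\label{s:exp}

Let $\psi$ be a nonrandom function of a cell and its group, possibly depending on $n$, with $|\psi|\le CF$. Write $\psi_i$ for its average over the cells of individual $i$. Since $f^{(g)}\le f/r_g$, Minkowski's inequality gives $\|\psi_i\|_{L^q}\le C$. By independence and Chebyshev's inequality,
\begin{equation}\label{e:avg}
\sum_iw_i(\psi_i-\E\psi_i)=O_p(\epsilon_n).
\end{equation}
The bound $CF$ holds for $t_n$. Because $1\le|t|^3\le Ce^{\rho|t|/2}$, it also holds for the derivatives of $c_y$ up to order three, uniformly over $|\beta-\beta_g|\le\rho/2$.

Thus $\bar T_g=\xi_g+O_p(a_n)$ and $\nabla^2\wh c(\beta_g)=G_g+O_p(a_n)$. The first columns of the last two matrices are $\nabla\wh c(\beta_g)$ and $\xi_g$, so $S_g=O_p(a_n)$ and $|\E S_g|\le b_n$. The third derivatives of $\wh c$ are at most $C\bar F$, where $\bar F=\sum_iw_iF_i=O_p(1)$. Hence, uniformly over $|u|\le\rho/2$,
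\begin{equation}\label{e:hess}
|\nabla^2\wh c(\beta_g+u)-G_g|\le O_p(1)(a_n+|u|).
\end{equation}

Fix $0<\lambda<\lambda_{\min}(G_g)$. With probability tending to one, $|S_g|<\lambda a_n^{1/2}$ and $\nabla^2\wh c(\beta_g+u)\succeq\lambda I$ on the ball $|u|\le a_n^{1/2}$. On this ball the convex function $\wh c(\beta)-\beta^\top\bar T_g$ then has radial derivative at least $\lambda|u|-|S_g|$, which is positive on the boundary. It therefore has an interior minimizer $\wh\beta_g$, with $|\wh\beta_g-\beta_g|\le|S_g|/\lambda$. By convexity and the positive definite Hessian, this is its only stationary point. Integrating \eqref{e:hess} along a segment gives
$$
S_g=\nabla\wh c(\wh\beta_g)-\nabla\wh c(\beta_g)=\{G_g+O_p(a_n)\}(\wh\beta_g-\beta_g).
$$
This proves \eqref{e:exp1}. As $\E U_n=O(b_n)$, it also proves \eqref{e:exp2} with $d_n=b_n$.

Under the null, $\nabla c(0)=\xi_1=\xi_2$, so $\beta_1=\beta_2=0$ and $G_1=G_2$. The carrier cancels from $U_n=LG_1^{-1}(\bar T_1-\bar T_2)$, and $\E U_n=0$. Integrating \eqref{e:hess} from $\wh\beta_2$ to $\wh\beta_1$ gives
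$$
\bar T_1-\bar T_2=\{G_1+O_p(a_n)\}(\wh\beta_1-\wh\beta_2).
$$
The left side is $O_p(\epsilon_n)$ by \eqref{e:avg}. Hence $\wh\Delta=U_n+O_p(a_n\epsilon_n)$, which is \eqref{e:exp2}. \qed

\subsection{Proof of Theorem~\ref{t:clt}(a)}\label{s:clt}

Put $X_i=\Sigma_n^{-1/2}w_i(\zeta_i-\E\zeta_i)$. Since $\epsilon_n^2\le\|w\|_\infty\le\|w\|_q$, the remainder in \eqref{e:exp2} is $o_p(\sigma_n)$. Thus
$$
\Sigma_n^{-1/2}(\wh\Delta-\Delta)=\sum_iX_i+o_p(1).
$$
The $X_i$ are independent and centered, and their covariances sum to $I_k$. Since $|\phi_{ij}|\le CF(y_{ij})$, we have $\|X_i\|_{L^q}\le Cw_i/\sigma_n$. So for every $\eta>0$,
\begin{equation}\label{e:lind}
\sum_i\E\big[|X_i|^2\mathbf 1\{|X_i|>\eta\}\big]\le\eta^{2-q}\big(C\|w\|_q/\sigma_n\big)^q\longrightarrow0;
\end{equation}
when $q=\infty$, the left side is eventually zero. This is Lindeberg's condition, and therefore $\sum_iX_i\dto\mathcal N(0,I_k)$. \qed

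\subsection{Proof of Theorem~\ref{t:clt}(b)}

The following elementary fact lets us change the standardizing matrix even when it is ill conditioned.

\begin{lemma}\label{l:root}
If $A_n,B_n$ are positive definite $k\times k$ matrices and $A_n^{-1/2}B_nA_n^{-1/2}\to I$, then $B_n^{-1/2}A_n^{1/2}\to I$. The same holds in probability.
\end{lemma}
\begin{proof}
The matrix $Q=A_n^{-1/2}B_n^{1/2}$ satisfies $QQ^\top\to I$. It is similar to a positive definite matrix, so $\tr\,Q\ge k(\det Q)^{1/k}\to k$. Hence $|Q-I|^2=\tr(QQ^\top)-2\,\tr\,Q+k\to0$.
\end{proof}

Let $J_g=(-L_0\xi_g,I_p)$, so that $J_gt=L_0(t-\xi_g)$ and $J_g\xi_g=0$. Under the probability density $e^{\beta_g^\top t}f$, the vector $t$ has mean $\xi_g$, and $L_0t$ has covariance $H_g$. Thus $J_gG_g=H_gL_0$, that is,
\begin{equation}\label{e:J}
L_0G_g^{-1}=H_g^{-1}J_g,\qquad H_g=J_gG_gJ_g^\top .
\end{equation}
So $\Sigma_n$ is the covariance of $H_1^{-1}J_1S_1-H_2^{-1}J_2S_2$, while $\wt\Sigma_n$ is that of $H_1^{-1}\wt S_1-H_2^{-1}\wt S_2$. Under the null, both vectors equal $H_1^{-1}L_0(\bar T_1-\bar T_2)$, and we are done. Otherwise, by the Cauchy--Schwarz inequality and Lemma~\ref{l:root}, it suffices to show that $\|\wt S_g-J_gS_g\|_{L^2}=o(\sigma_n)$.

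Evaluate $\wh c$ and its gradient at $\beta_g$, and put
$$
R=J_g\nabla\wh c/\wh c,\qquad D=|\nabla\wh c-\xi_g|+|\bar F-\E\bar F| .
$$
Then $\wt S_g-J_gS_g=(\wh c-1)R$, with $|\wh c-1|\le D$ and $|\wh cR|\le CD$. To bound $R$ when $\wh c$ is small, let $\mu$ and $\nu$ be the probability measures proportional to $\wh\mu_0$ and $e^{\beta_g^\top t}\wh\mu_0$. Two uses of Jensen's inequality give
$$
\rho\int|t|\,d\nu\le\log\int e^{\rho|t|}d\nu
\le\log\int e^{\beta_g^\top t+\rho|t|}d\mu-\int\beta_g^\top t\,d\mu\le C\bar F .
$$
Hence $|R|=|J_g\int t\,d\nu|\le C(1+D)$. Treating $D\le1/2$ and $D>1/2$ separately, we obtain
$$
|(\wh c-1)R|\le C\min(D^2,D)\le CD^{s/2},\qquad s=\min(q,4).
$$
For independent centered $Y_i$ and $2\le s<\infty$, the Marcinkiewicz--Zygmund inequality gives $\|\sum_iY_i\|_{L^s}^2\le C_s\sum_i\|Y_i\|_{L^s}^2$. Therefore $\|D\|_{L^s}\le Ca_n$, and
$$
\|\wt S_g-J_gS_g\|_{L^2}\le C(\epsilon_n^{s/2}+b_n)\le C(\|w\|_q+b_n)=o(\sigma_n).
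$$
For $q\ge4$, the second inequality is $\epsilon_n^2\le\|w\|_q$. For $q<4$, Jensen's inequality with weights $w_i$ gives $\epsilon_n^2\le\|w\|_q^{q/(q-1)}$, and we use $q^2\ge4(q-1)$ and $\|w\|_q\le1$. \qed

\subsection{Proofs of Theorem~\ref{t:cov} and Corollary~\ref{c:band}}

First, $\sum_iX_i^{\otimes2}\pto I_k$ by the usual truncation argument. The sum has mean $I_k$. Its terms with $|X_i|>\eta$ vanish in $L^1$ by \eqref{e:lind}. Each entry of the remaining sum has variance at most $\eta^2\sum_i\E|X_i|^2=k\eta^2$, and $\eta$ is arbitrary.

By \eqref{e:exp1} and \eqref{e:hess}, the errors in $\wh\beta_g$ and $L\wh G_g^{-1}$ are $O_p(a_n)$. Hence $|\wh\phi_{ij}-\phi_{ij}|\le O_p(a_n)F(y_{ij})$, uniformly in $i$ and $j$. Together with \eqref{e:avg}, this gives $\bar\zeta_g-\E\zeta_i=O_p(a_n)$ for $i\in T_g$. So $\wh X_i=\Sigma_n^{-1/2}w_i(\wh\zeta_i-\bar\zeta_g)$ satisfies
$$
\sum_i|\wh X_i-X_i|^2\le\frac{O_p(a_n^2)}{\sigma_n^2}\sum_iw_i^2(1+F_i^2)
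=O_p\Big(\frac{a_n^2\epsilon_n^2}{\sigma_n^2}\Big)=o_p(1),
$$
because $a_n\epsilon_n\le\|w\|_q+d_n$. By the Cauchy--Schwarz inequality,
$$
\Sigma_n^{-1/2}V_n\Sigma_n^{-1/2}=\sum_i\wh X_i^{\otimes2}\pto I_k .
$$
Also $|W_n|\le3N^{-2}\sum_{i,j}|\wh\phi_{ij}|^2=O_p(1/N)$, which is $o_p(\sigma_n^2)$ if $N\sigma_n^2\to\infty$. The normal limits follow from Theorem~\ref{t:clt}(a) and Lemma~\ref{l:root}.

The centered version of YQL replaces $L_0\wh G_g^{-1}$ by $(\wh J_g\wh G_g\wh J_g^\top)^{-1}\wh J_g$, where $\wh J_g=J_g+O_p(a_n)$ is formed from the sample moments. By \eqref{e:J}, this matrix also has error $O_p(a_n)$, which is all that we used. This proves Theorem~\ref{t:cov}.

For Corollary~\ref{c:band}, apply the ball argument of Section~\ref{s:exp} to the nonrandom function $\E\wh c(\beta)-\beta^\top\E\bar T_g$. It gives a unique root with $|\beta_{g,n}-\beta_g|\le|\E S_g|/\lambda\le b_n/\lambda$, and $G_{g,n}\to G_g$. The bounds on the derivatives of $c_y$ hold on balls of radius $\rho/4$ about $\beta_{g,n}$. The proofs of Theorems~\ref{t:exp}, \ref{t:clt}(a) and~\ref{t:cov} now apply with $(\beta_{g,n},G_{g,n},\E\bar T_g)$ in place of $(\beta_g,G_g,\xi_g)$, the centered version being centered at $\bar T_g$. For this choice the bias is zero. \qed

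\end{document}
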